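# RATES OF ASYMPTOTIC REGULARITY FOR RESOLVENTS OF EQUILIBRIUM PROBLEMS IN WELL-CONDITIONED BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how fast the steps of the proximal point iteration tend to zero for a monotone, scalar or vector, equilibrium problem. The space has dimension $d$, and its Lyapunov functional lies within a factor $\kappa$ of a squared Euclidean distance. Put $k=\lfloor d/2\rfloor$. We prove that on a bounded set the $n$th step is $O(n^{-2^{-k}})$, with a constant depending only on $d$, $\kappa$ and the diameter. For $\kappa>1$ and $d\ge2$, no bound of this kind has an exponent greater than $\frac12(2/3)^{k-1}$, even for skew linear operators. Hence the Hilbert space rate $n^{-1/2}$ holds in all such spaces exactly when $d\le3$. Moreover, the worst-case number of iterations after which all steps stay below a fixed small tolerance is doubly exponential in $d$. The lower bounds use specially constructed norms, and the exact exponent for $d\ge4$ is left open.

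**KEYWORDS:** Vector equilibrium problem; Resolvent; Firmly nonexpansive type mapping; Asymptotic regularity; Last-iterate rate.

**AMS Subject Classification:** 47H05, 47H09, 47J25, 90C33.

## 1. INTRODUCTION

In what follows, $E$ is a real, smooth, strictly convex and reflexive Banach space with normalized duality mapping $J$ and Lyapunov functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The set $C\subset E$ is nonempty, closed and convex. The Banach space $Y\ne\{0\}$ is ordered by a closed, convex and pointed cone $P$, and $e\in\operatorname{int}P$ is fixed.

In 2016, Farid and Kazmi [8] considered the following generalized mixed vector equilibrium problem: find $x\in C$ such that
$$F(x,y)+\langle y-x,Ax\rangle+\psi(y,x)-\psi(x,x)\in P,\quad\forall y\in C. \tag{1.1}$$
Here $F,\psi:C\times C\to Y$, and $A$ takes values in the bounded linear operators from $E$ to $Y$. The data are monotone in the sense that $P$ contains
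$$-F(x,y)-F(y,x),\qquad \langle x-y,Ax-Ay\rangle,\qquad \psi(x,x)-\psi(x,y)-\psi(y,x)+\psi(y,y) \tag{1.2}$$
for all $x,y\in C$. For $r>0$, the *resolvent* $T_rz$ is the solution, when it exists, of the problem obtained by adding $\frac er\langle y-x,Jx-Jz\rangle$ to the left side of (1.1).

For $Y=\mathbb R$, $A=0$ and $\psi=0$, this is the equilibrium problem of Blum and Oettli [2], with the resolvent of Takahashi and Zembayashi [17]. For $Y=\mathbb R$, $F=\psi=0$ and $C=E$, we have $T_r=(J+rA)^{-1}J$, and iterating $T_r$ is the proximal point method [7, 11].

**Definition 1.1.** A self-mapping $T$ of a set $K\subset E$ is called

(i) of *firmly nonexpansive type* [12] if $\langle Tx-Ty,JTx-JTy\rangle\le\langle Tx-Ty,Jx-Jy\rangle$ for all $x,y\in K$;

(ii) *asymptotically regular*, as in [8], if $\|T^nx-T^{n-1}x\|\to0$ uniformly on bounded subsets of $K$.

Under (1.2), the resolvent has property (i) [8, Theorem 3.1]. Property (ii) is a hypothesis on the mappings whose common fixed points are sought in [8, Theorem 3.3]. We ask whether resolvents themselves have property (ii), and at what rate. The question matters for computation, because the last step controls the error with which the last iterate satisfies (1.1). We study it for norms with quadratic convexity and smoothness.

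**Definition 1.2.** Let $\kappa\ge1$. The space $E$ is *$\kappa$-conditioned* if it carries a Hilbert norm $|\cdot|$ such that
$$|x-y|^2\le\phi(x,y)\le\kappa|x-y|^2,\quad\forall x,y\in E. \tag{1.3}$$

Hilbert spaces are the case $\kappa=1$. Every finite-dimensional, $2$-uniformly convex and $2$-uniformly smooth space is $\kappa$-conditioned for some $\kappa$.

In 1978, Brézis and Lions [3] obtained the bound $\|T^nx-T^{n-1}x\|\le\|x-p\|/\sqrt n$ for a resolvent with a fixed point $p$ in Hilbert space. Gu and Yang [10] found the optimal constant. Euclidean last-iterate rates of the same order are known for extragradient methods [5, 9].

In a Banach space, $\sum_m\phi(T^mx,T^{m-1}x)\le\phi(p,x)$ still holds. Under (1.3), the *smallest* of the first $n$ steps is therefore $O(n^{-1/2})$, independently of the dimension. The steps need not decrease, however, so this gives no rate for the $n$th one. Quantitative results in non-Euclidean geometry have concerned averaged iterates [13], metastability [15], or local rates near a sufficiently regular solution [1]. In 2024, Cai et al. [4] showed that optimistic follow-the-regularized-leader methods have no uniform last-iterate rate in $2\times2$ games. Their examples rest on losses accumulated near the boundary of the simplex, a mechanism that is absent here.

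Let $\Delta_E(n)$ be the supremum of $\|T^nx-T^{n-1}x\|$ over all subsets $K$ of the unit ball of $E$, all $T:K\to K$ of firmly nonexpansive type, and all $x\in K$. Let $\Delta_{d,\kappa}(n)$ be the supremum of $\Delta_E(n)$ over all $\kappa$-conditioned spaces of dimension $d$. Define
$$\alpha(d,\kappa)=\sup\{\alpha:\Delta_{d,\kappa}(n)=O(n^{-\alpha})\}.$$
For $d\ge2$ and $\kappa>1$, we prove that
$$2^{-\lfloor d/2\rfloor}\ \le\ \alpha(d,\kappa)\ \le\ \tfrac12\left(\tfrac23\right)^{\lfloor d/2\rfloor-1}. \tag{1.4}$$
Thus the exponent decays exponentially with the dimension, however close $\kappa$ is to $1$. Our constants also show that the worst-case number of iterations at a fixed small tolerance is doubly exponential in $d$.

For the first inequality in (1.4), we show that oscillations of an orbit on widely separated time scales each occupy two new dimensions. For the second, we build a nearly Euclidean norm in which an orbit passes from a slowly rotating plane to successively faster ones. The idea of a chain of resonant two-mode transfers comes from the work of Colliander, Keel, Staffilani, Takaoka and Tao [6] on the Schrödinger equation. Making an approximate orbit exact by localized perturbations is in the spirit of Pugh's closing lemma [16].

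## 2. PRELIMINARIES AND NOTATIONS

We identify a $\kappa$-conditioned space with its dual through the inner product of $|\cdot|$. We use the three-point identity
$$\phi(z,y)-\phi(z,x)=\phi(x,y)+2\langle x-z,Jy-Jx\rangle \tag{2.1}$$
and the following standard consequences of (1.3) (see [14, Section 2.1]):
$$|x|\le\|x\|\le\sqrt\kappa\,|x|,\qquad \langle x-y,Jx-Jy\rangle\ge|x-y|^2,\qquad |Jx-Jy|\le\kappa|x-y|. \tag{2.2}$$

The first lemma is the dimension count needed for the upper bound.

**Lemma 2.1.** *Let $0<\delta<1\le\kappa$, $k=\lfloor d/2\rfloor$, $L=1+48\kappa\delta^{-2}$ and $\tau=(4L)^{-(d+2)}$. There are no vectors $\xi_i^\alpha$ and $\eta_i^{\alpha\beta}=-\eta_i^{\beta\alpha}$ in $\mathbb R^d$, indexed by $0\le i\le k$ and distinct $\alpha,\beta\in\{1,2,3\}$, such that*
$$|\xi_i^\alpha|\le2,\qquad|\eta_i^{\alpha\beta}|\le2\kappa,\qquad\langle\xi_i^\alpha,\eta_i^{\alpha\beta}\rangle\ge\delta^2/4,$$
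*and $|\langle\xi_j^\gamma,\eta_i^{\alpha\beta}\rangle|\le\tau$ for all $j<i$ and all $\gamma$.*

*Proof.* Suppose that such vectors exist. For fixed $i$, consider the $3\times3$ matrix $(\langle\xi_i^\gamma,\eta_i^{\alpha\beta}\rangle)$, with rows $\alpha\beta=12,13,23$ and columns $\gamma$. In row $\alpha\beta$, entry $\alpha$ is at least $\delta^2/4$ and entry $\beta$ is at most $-\delta^2/4$. No matrix of rank at most one has these signs, since three numbers cannot have pairwise opposite signs. Hence the second singular value is at least $\delta^2/4$.

For each $i$, use the first two pairs of singular vectors to form two combinations of the $\xi_i^\gamma$ and two of the $\eta_i^{\alpha\beta}$. Their inner products form a square matrix of order $s=2k+2\le d+2$. Its diagonal entries are at least $\delta^2/4$. All entries have modulus at most $12\kappa$, and those below the diagonal have modulus at most $3\tau$.

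By back substitution, the inverse of its upper triangular part has $\ell_\infty$ operator norm at most $L^s$. Since $3s\tau L^s<1$, the whole matrix is invertible. But its rank is at most $d<s$. □

The remaining lemmas are used to construct norms. We regard $\mathbb C^k$, and $\mathbb C^\infty:=\ell_2$, as real Hilbert spaces. A function $g$ on a real Hilbert space is *admissible* if $g(ty)=t^2g(y)$ for all real $t$ and $g$ has a Lipschitz gradient. The Lipschitz constant of $\nabla g$ is denoted by $[g]$.

If the supports of admissible functions $g_i$ meet pairwise only at $0$ and $\sup_i[g_i]<\infty$, then their sum is admissible and
$$\Big[\sum_i g_i\Big]\le2\sup_i[g_i], \tag{2.3}$$
because at most two terms contribute at any pair of points.

**Lemma 2.2.** *Let $g$ be admissible with $[g]\le\eta<1$. There is an equivalent norm for which $J^{-1}y=y+\nabla g(y)$ and*
$$(1+\eta)^{-1}|x-x'|^2\le\phi(x,x')\le(1-\eta)^{-1}|x-x'|^2.$$
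*In particular, the resulting space is $\frac{1+\eta}{1-\eta}$-conditioned.*

*Proof.* The function $H=\frac12|\cdot|^2+g$ is even, $2$-homogeneous and $(1-\eta)$-strongly convex, with a $(1+\eta)$-Lipschitz gradient. Take $\sqrt{2H}$ as the dual norm. Then $\frac12\|\cdot\|^2=H^*$, and the assertions follow from the duality between strong convexity and smoothness. □

**Lemma 2.3.** *For an integer $q\ge1$ and $z_j=r_je^{\mathrm it_j}$, put*
$$G_q(z_1,z_2)=\frac12\,\frac{r_1^2r_2^2}{r_1^2+r_2^2}\,\sin\big(2(t_1-qt_2)\big),$$
*with $G_q=0$ when $z_1z_2=0$. Then $G_q$ is admissible and, for an absolute constant $c_0$,*
$$[G_q]\le c_0q^2,\qquad|\nabla G_q|\le c_0q\min(r_1,r_2).$$
*At a nonzero point with $t_1=qt_2$, we have $G_q=0$ and*
$$\nabla G_q=\frac{(\mathrm i\,r_2^2z_1,\ -\mathrm i\,q\,r_1^2z_2)}{r_1^2+r_2^2}. \tag{2.4}$$

*Proof.* Let $r=\min(r_1,r_2)$. The function $r_1^2r_2^2/(r_1^2+r_2^2)$ is at most $r^2$, its first derivatives are at most $2r$, and its second derivatives are bounded. In orthonormal polar frames, each angular differentiation contributes a factor $O(q/r)$. Off the two complex axes, the gradient is therefore $O(qr)$ and the Hessian is $O(q^2)$. On the axes the gradient exists and vanishes. Since almost every segment avoids the axes, the Lipschitz bound follows. Direct differentiation gives (2.4). □

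**Lemma 2.4.** *Let $(e_m)$ be a finite or infinite sequence of unit vectors, and put $\delta_m=\inf_{l\ne m}\operatorname{dist}(e_m,\mathbb Re_l)$. Suppose that $w_m\perp e_m$ and $|w_m|\le\lambda\delta_m$ for every $m$. Then there is an admissible $f$ such that*
$$\nabla f(e_m)=w_m\ \text{ for all } m,\qquad[f]\le c_1\lambda,\qquad\sup_{|y|=1}|\nabla f(y)|\le c_1\sup_m|w_m|,$$
*where $c_1$ is an absolute constant.*

*Proof.* Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $w_m\ne0$, put $f_m(0)=0$ and
$$f_m(y)=\langle w_m,y\rangle\langle e_m,y\rangle\,\chi\!\left(\frac9{\delta_m^2}\Big(1-\frac{\langle e_m,y\rangle^2}{|y|^2}\Big)\right).$$
Then $\nabla f_m(e_m)=w_m$. At unit vectors in the support, $|\langle w_m,y\rangle|\le\delta_m|w_m|$, and the first two derivatives of the last factor are $O(\delta_m^{-1})$ and $O(\delta_m^{-2})$. Hence $|\nabla f_m|=O(|w_m|)$ there, and $[f_m]=O(\lambda)$.

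The sine of the angle is a metric on lines. So the supports meet pairwise only at $0$, and the support of $f_m$ contains no $e_l$ with $l\neq m$. Take $f=\sum f_m$ and use (2.3). □

## 3. MAIN RESULTS

We begin with the upper bound.

**Theorem 3.1.** *For every $\kappa\ge1$ there is $c=c(\kappa)$ with the following property. Let $E$ be a $\kappa$-conditioned space of dimension $d$, let $K\subset E$ be bounded, and let $T:K\to K$ be of firmly nonexpansive type. Then*
$$\|T^nx-T^{n-1}x\|\le\exp(c^d)\,\operatorname{diam}(K)\;n^{-2^{-\lfloor d/2\rfloor}},\qquad\forall x\in K,\ n\ge1.$$

*Proof.* Put $k=\lfloor d/2\rfloor$ and number the orbit backwards:
$$x_m=T^{n-m}x\quad(0\le m\le n),\qquad a_m=Jx_{m+1}-Jx_m\quad(0\le m<n).$$
Definition 1.1(i) and (2.1) give
$$\langle x_m-x_l,a_m-a_l\rangle\ge0, \tag{3.1}$$
$$\phi(z,x_{m+1})-\phi(z,x_m)=\phi(x_m,x_{m+1})+2\langle x_m-z,a_m\rangle. \tag{3.2}$$
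By homogeneity, we may assume that $|x_m-x_0|\le1$ for all $m$. Let $\varepsilon=|x_1-x_0|$. Define
$$B=8\sqrt\kappa,\qquad\delta_0=\frac1{32\kappa},\qquad\delta=\frac{\delta_0}{B(B+2)},\qquad h=\lceil4\delta^{-2}\rceil.$$
With $\tau$ as in Lemma 2.1, define
$$Q=\Big\lceil\frac{19\kappa(2d+1)}\tau\Big\rceil,\qquad\Lambda=4h^Q,\qquad\Gamma=64\kappa\Lambda\delta^{-4},\qquad M=\lceil(1+2/\delta_0)^d\rceil.$$
Then $\sqrt\kappa\,\Gamma^{2M+3}\le\exp(c^d)$ for a suitable $c(\kappa)$. It suffices to derive a contradiction from
$$\varepsilon>\Gamma^{2M+3}\,n^{-2^{-k}}. \tag{3.3}$$

**Step 1. Scales and means.** A *scale* is a number $v\in[1/n,\varepsilon/\Gamma]$. Given a scale, let $w$ be the least real $t\ge1$ such that $\max_{m\le t}|x_m-x_0|\le vt$, and put $R=vw$. Then $\Gamma\le w\le1/v\le n$. The running maximum is right-continuous and jumps only upwards, so
$$R=\max_{m\le w}|x_m-x_0|\le1.$$
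Both $w$ and $R$ are nonincreasing functions of $v$. By the minimality of $w$, we can fix an index $m^*\le w/2$ with $|x_{m^*}-x_0|>R/2$.

Call a point $z$ *$\lambda$-steady on $[0,w]$* if $\langle x_m-z,a_m\rangle\ge-\lambda$ whenever $m+1\le w$. By (3.2), each increment of $m\mapsto\phi(z,x_m)+2\lambda m$ is then at least $|x_{m+1}-x_m|^2$.

We use the usual ergodic estimate (compare [13]). Let $z$ be the mean of $x_m,\dots,x_{b-1}$, where $0\le m<b\le w$. For $j+1\le w$, (3.1) and (3.2) give
$$\langle x_j-z,a_j\rangle\ge\frac1{b-m}\sum_{l=m}^{b-1}\langle x_j-x_l,a_l\rangle\ge-\frac{\phi(x_j,x_b)}{2(b-m)}\ge-\frac{2\kappa R^2}{b-m}. \tag{3.4}$$
In particular, the mean $\bar z$ of $x_0,\dots,x_{\lfloor w\rfloor-1}$ is $4\kappa vR$-steady. Summing (3.2) for $\bar z$ and using (3.4), we get
$$\sum_{m+1\le w}|x_{m+1}-x_m|^2\le8\kappa R^2. \tag{3.5}$$

Next we show that the orbit cannot abruptly leave a ball in which it has spent most of its time. Let $0<t<1$ and $|p-x_0|\le R$. Suppose that all but at most $t^2(b-m)$ indices $l\in[m,b)$ satisfy $|x_l-p|\le tR$. Then the mean $z$ above satisfies
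$$|x_m-z|\le BtR,\qquad|x_m-p|\le BtR. \tag{3.6}$$
Indeed, $|z-p|\le3tR$. The least index $l\in[m,b)$ with $|x_l-p|\le tR$ has $l-m\le t^2(b-m)$. By (3.4),
$$|x_m-z|^2\le\phi(z,x_m)\le\phi(z,x_l)+4\kappa t^2R^2\le20\kappa t^2R^2,$$
which proves (3.6).

**Step 2. Few scales are still.** Call $v$ *still* if some point $z$ with $|z-x_{m^*}|\le\delta_0R$ is $4\kappa\Lambda vR$-steady on $[0,w]$. We claim that $M+1$ scales of the form $v,\Gamma v,\dots,\Gamma^Mv$ cannot all be still.

Let $v$ and $v'$ be still scales with $v\ge\Gamma v'$, and mark the objects belonging to $v'$ with a prime. Put $u=x_{m^*}-x_0$ and $y=Jx_{m^*}-Jx_0$. By (2.1) and the steadiness of $z'$,
$$|u|^2+2\langle z'-x_{m^*},y\rangle\le\phi(z',x_0)-\phi(z',x_{m^*})\le4\kappa\Lambda v'R'w<RR'/8. \tag{3.7}$$
Suppose that $|u/R-u'/R'|\le\delta_0$. With $t=R'/R\ge1$, we can write $z'-x_{m^*}=(t-1)u+\zeta$, where $|\zeta|\le2\delta_0R'$. By (2.2), the left side of (3.7) is then at least
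$$(2t-1)|u|^2-4\kappa\delta_0RR'\ge RR'/8,$$
a contradiction. So the vectors $u/R$ belonging to such scales are $\delta_0$-separated points of the Euclidean unit ball. There are at most $M$ of them, which proves the claim.

**Step 3. A scale that is not still yields three points.** Suppose that $v$ is not still. Let $Z$ be a list of at most $2d+1$ points. Assume that each $z\in Z$ comes with a number $\rho_z\ge R$ such that $|z-x_0|\le\rho_z$ and $z$ is $4\kappa v\rho_z$-steady on $[0,w]$.

We claim that there are three indices $l\le w-1$, with corresponding orbit points $p^1,p^2,p^3$, such that
$$|a_l|\le\kappa\Gamma\sqrt v,\qquad|p^\alpha-p^\beta|\ge\delta R,\qquad|\phi(z,p^\alpha)-\phi(z,p^\beta)|\le\tau\rho_zR \tag{3.8}$$
for $\alpha\ne\beta$ and all $z\in Z$.

On $[0,w]$, the sequence $\phi(z,x_m)/(\rho_zR)$ has net increase at most $3\kappa$, by (2.1). Its total decrease is at most $8\kappa$, by steadiness. So its total variation is at most $19\kappa$. Put
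$$\ell_i=h^i\lfloor w/(2h^Q)\rfloor\quad(0\le i\le Q),$$
so that $w/\Lambda\le\ell_i\le w/2$. By the choice of $Q$, there is $i\ge1$ such that each of these sequences varies by at most $\tau$ on $[m^*+\ell_{i-1},m^*+\ell_i]$. Write $\ell=\ell_i$.

Call $l\in[m^*,m^*+\ell)$ *good* if $l\ge m^*+\ell_{i-1}$ and
$$|x_{l+1}-x_l|^2\le\frac{32\kappa R^2}{\delta^2\ell}.$$
By (3.5) and the choice of $h$, the set $G$ of the other indices in $[m^*,m^*+\ell)$ has at most $\delta^2\ell/2$ elements. A good index satisfies $|x_{l+1}-x_l|^2\le\Gamma\delta^2R^2/w$, and hence
$$|x_{l+1}-x_l|\le\min(\delta R,\Gamma\sqrt v).$$
Thus the first and third conditions in (3.8) hold for any good indices.

As in the rising sun lemma, choose an integer $b\in[m^*,m^*+\ell]$ minimizing
$$\#(G\cap[m^*,b))-\delta^2(b-m^*).$$
The minimum is at most $-\delta^2\ell/2$, so $b-m^*\ge\ell/2$. Minimality also gives
$$\#(G\cap[m,b))\le\delta^2(b-m)\qquad(m^*\le m<b).$$
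In particular, $b-1$ is good. Put $p^1=x_{b-1}$.

Suppose that all good indices in $[m^*,b)$ gave points within $(B+2)\delta R$ of $p^1$. Then (3.6), with $t=(B+2)\delta$ and $m=m^*$, together with (3.4), would show that $v$ is still. Hence one of them gives a point $p^3$ with $|p^3-p^1|>(B+2)\delta R$.

Let $l<b$ be the largest good index with $|x_l-p^1|>\delta R$, and put $p^2=x_l$. Applying (3.6) with $t=\delta$ and $m=l+1$, we obtain
$$\delta R<|p^2-p^1|\le|x_l-x_{l+1}|+|x_{l+1}-p^1|\le(B+1)\delta R.$$
The three points are therefore $\delta R$-separated, which proves (3.8).

**Step 4. Counting dimensions.** By Step 2, choose scales that are not still,
$$v_0\in[1/n,\ \Gamma^M/n],\qquad v_i\in[\Gamma\sqrt{v_{i-1}},\ \Gamma^{M+1}\sqrt{v_{i-1}}]\quad(1\le i\le k).$$
By induction, the right endpoint of the $i$th interval is at most $\Gamma^{2M+2}n^{-2^{-i}}$. So (3.3) ensures that these intervals consist of scales. Let $w_i,R_i,\bar z_i$ belong to $v_i$.

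We construct $p_i^1,p_i^2,p_i^3$ successively by Step 3. At stage $i$, the list $Z$ consists of the points $\bar z_j$ with $j\le i$ and $p_j^\gamma$ with $j<i$, each with $\rho_z=R_j$. The means have the required steadiness by Step 1. For $p_j^\gamma=x_l$ and $m+1\le w_i$, (3.1) and (3.8) give
$$\langle x_m-x_l,a_m\rangle\ge-2R_j|a_l|\ge-2\kappa\Gamma\sqrt{v_j}\,R_j\ge-2\kappa v_iR_j.$$
So Step 3 applies. Put
$$\xi_i^\alpha=\frac{p_i^\alpha-\bar z_i}{R_i},\qquad\eta_i^{\alpha\beta}=\frac{Jp_i^\alpha-Jp_i^\beta}{R_i}.$$
These vectors have norms at most $2$ and $2\kappa$, respectively. By (2.1) and (3.8),
$$2\langle\xi_i^\alpha,\eta_i^{\alpha\beta}\rangle\ge\delta^2-\tau\ge\delta^2/2.$$
For $j<i$,
$$2R_iR_j\langle\xi_j^\gamma,\eta_i^{\alpha\beta}\rangle=\big[\phi(\bar z_j,p_i^\alpha)-\phi(\bar z_j,p_i^\beta)\big]-\big[\phi(p_j^\gamma,p_i^\alpha)-\phi(p_j^\gamma,p_i^\beta)\big],$$
so $|\langle\xi_j^\gamma,\eta_i^{\alpha\beta}\rangle|\le\tau$. This contradicts Lemma 2.1. □

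We turn to the lower bound. Let $A$ be a bounded skew linear operator on a $\kappa$-conditioned space. Then $J+A$ is Lipschitz and strongly monotone, so $T=(J+A)^{-1}J$ is defined everywhere. It is of firmly nonexpansive type, and $\|Tx\|\le\|x\|$.

**Theorem 3.2.** *Let $\kappa>1$ and $1<\vartheta<3/2$. There is $\varepsilon_0=\varepsilon_0(\kappa,\vartheta)\in(0,1/20)$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every $d\in\{2,3,\dots,\infty\}$, there are a $\kappa$-conditioned space of dimension $d$ and a compact skew linear operator $A$ whose resolvent $T=(J+A)^{-1}J$ satisfies*
$$\sup_{\|x\|\le1}\|T^nx-T^{n-1}x\|\ge\varepsilon\qquad\text{for }1\le n\le(20\varepsilon)^{-2\vartheta^{\lfloor d/2\rfloor-1}}.$$
*For $d=\infty$, the inequality holds for all $n\ge1$.*

*Proof.* We work in $\mathbb C^k$, where $k=\lfloor d/2\rfloor$. For odd $d$, add a real coordinate on which $A$ vanishes and on which the function $g$ below does not depend.

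Fix $\eta\in(0,1/2]$ with $(1+\eta)/(1-\eta)\le\kappa$, and $\beta\in(0,1)$ with $(2c_0+8c_1)\beta\le\eta$. Put $\sigma=20\varepsilon$. All smallness requirements on $\sigma$ will depend only on $\beta$ and $\vartheta$.

We construct sequences $(y_m)$ and $(u_m)$ with
$$y_{m+1}=y_m+A(y_m+u_m), \tag{3.9}$$
and then an admissible $g$ with $[g]\le\eta$ and $\nabla g(y_m)=u_m$. In the norm of Lemma 2.2, the points $x_m=y_m+u_m$ will satisfy $Jx_m=y_m$, and hence $Tx_{m+1}=x_m$.

**Step 1. The frequencies.** Define
$$\sigma_1=\sigma,\qquad q_j=\lceil\sigma_j^{1-\vartheta}\rceil,\qquad\sigma_{j+1}=\sigma_j/q_j,\qquad\gamma_j=\beta\sigma_j/q_j^2.$$
Then
$$\tfrac12\sigma_j^\vartheta\le\sigma_{j+1}\le\min(\sigma_j^\vartheta,\sigma_j/2),\qquad\sigma_j^2/\gamma_j\le4\beta^{-1}\sigma_j^{3-2\vartheta}. \tag{3.10}$$
Choose $s\in[1,2]$ such that the angles $\theta_j=s\sigma_j$ satisfy
$$|\sin(l\theta_j)|\ge\sigma_j^3\qquad\text{for all }j\text{ and }1\le l\le3\sigma_j^{-2}. \tag{3.11}$$
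For given $j$ and $l$, the set of excluded $s$ is empty if $l\sigma_j\le1$, and has measure at most $8\sigma_j^3$ otherwise. The total excluded measure is at most $24\sum_j\sigma_j<1$, so $s$ exists.

Put $\omega_j=\tan\theta_j$ and $(Ay)^j=\mathrm i\omega_jy^j$, where superscripts denote coordinates. The operator $A$ is skew and compact, and $\theta_j=q_j\theta_{j+1}$. For real $\nu_j$, (3.9) shows that
$$u_m^j=\nu_j(1-\mathrm i/\omega_j)\,y_m^j\quad\Longrightarrow\quad y_{m+1}^j=(1+\nu_j)(1+\mathrm i\omega_j)\,y_m^j. \tag{3.12}$$

**Step 2. The orbit.** Start with $y_0=(1,0,\dots)$. Every nonzero coordinate $y_m^j$ will have argument $m\theta_j$.

Stage $j$, for $1\le j<k$, starts on the $j$th complex axis and ends on the $(j+1)$st. During this stage, all other coordinates of $y_m$ and $u_m$ vanish. Write
$$r=|y_m^j|/|y_m|,\qquad t=|y_m^{j+1}|/|y_m|.$$
The stage has three kinds of steps.

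- *Opening step.* Put $u_m^j=0$. Choose $u_m^{j+1}$ so that $y_{m+1}^{j+1}$ has argument $(m+1)\theta_{j+1}$ and modulus $\sigma_{j+1}^5|y_{m+1}^j|$.
- *Regular steps.* While $t/r<\sigma_{j+1}^{-5}$, use (3.12) with $\nu_j=-\gamma_jt^2$ and $\nu_{j+1}=\gamma_jr^2$.
- *Closing step.* Use (3.12) with $\nu_j=-1$ and $\nu_{j+1}=r^2/t^2$.

In every case $u_m\perp y_m$. At the opening and closing steps, $|u_m|\le4\sigma_{j+1}^4|y_m|$.

A regular step increases $\log(t/r)$ by
$$\log\left(\frac{\cos\theta_j}{\cos\theta_{j+1}}\cdot\frac{1+\gamma_jr^2}{1-\gamma_jt^2}\right)=\gamma_j+O(\gamma_j^2+\sigma_j^2)\in[\gamma_j/2,\,2\gamma_j], \tag{3.13}$$
by (3.10). So stage $j$ has at most $L_j=3+20\gamma_j^{-1}\log(1/\sigma_{j+1})$ steps. Each of its steps multiplies $|y_m|^2$ by a factor between $1$ and $(1+\omega_j^2)(1+\gamma_j^2)$. Since $\vartheta<3/2$, (3.10) gives
$$\sum_{j\ge1}(\omega_j^2+\gamma_j^2)L_j\longrightarrow0\qquad(\sigma\to0).$$
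In particular, $L_j\le\sigma_j^{-2}$ for small $\sigma$.

If $k$ is finite, append $\lceil\sigma_k^{-2}\rceil$ steps on the last axis with $u_m=0$, and put $u_N=0$ at the final index $N$. These steps multiply $|y_m|$ by at most $\exp(2)+o(1)$. If $k=\infty$, put $N=\infty$. For small $\sigma$, uniformly in $k$, we have
$$1\le|y_m|\le8,\qquad|y_1-y_0|\ge\sigma,\qquad N\ge\sigma^{-2\vartheta^{k-1}}. \tag{3.14}$$
Moreover, the indices at which the $j$th coordinate is nonzero lie in an interval of length at most $3\sigma_j^{-2}$.

**Step 3. The resonant part of the norm.** Put
$$g_0(y)=\sum_{1\le j<k}\frac{\gamma_j}{\omega_j}\,G_{q_j}(y^j,y^{j+1}).$$
By Lemma 2.3, the gradient of each term is $c_0\beta$-Lipschitz. Terms of equal parity involve disjoint coordinates, so $[g_0]\le2c_0\beta$. Define
$$e_m=\frac{y_m}{|y_m|},\qquad w_m=\frac{u_m-\nabla g_0(y_m)}{|y_m|}.$$
Since $g_0(y_m)=0$, Euler's identity gives $w_m\perp e_m$. In the appended part of the orbit, $w_m=0$.

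During stage $j$, only the $j$th term contributes to $\nabla g_0(y_m)$. At a regular step, (2.4) and (3.12) give
$$w_m^j=-\gamma_jt^2e_m^j,\qquad w_m^{j+1}=\gamma_jr^2\big(1-\mathrm i(\cot\theta_{j+1}-q_j\cot\theta_j)\big)e_m^{j+1}.$$
As $|\cot\theta-1/\theta|\le\theta$ on $(0,1]$, we have $|\cot\theta_{j+1}-q_j\cot\theta_j|\le\theta_{j+1}+q_j\theta_j\le1$. Using the gradient bound of Lemma 2.3 at the other two steps, we obtain
$$|w_m|\le2\gamma_jrt\ \text{ at regular steps},\qquad|w_m|\le5\sigma_{j+1}^4\ \text{ at opening and closing steps}. \tag{3.15}$$

**Step 4. Removing the error.** With $\delta_m$ as in Lemma 2.4, we show that $|w_m|\le8\beta\delta_m$. The arguments of the coordinates give, for every $i$,
$$\operatorname{dist}(e_m,\mathbb Re_l)\ge|e_m^i|\,|\sin((l-m)\theta_i)|. \tag{3.16}$$
If $e_l^i=0$, the distance is at least $|e_m^i|$.

At an opening or closing step of stage $j$, coordinate $j$ or $j+1$ of $e_m$ has modulus at least $1/2$. By (3.11) and (3.16), $\delta_m\ge\sigma_{j+1}^3/2$. By (3.15), this suffices for small $\sigma$.

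At a regular step of stage $j$, let $l\ne m$ and distinguish three cases.

(a) If $e_l^j=0$ or $e_l^{j+1}=0$, the distance is at least $\min(r,t)$.

(b) If $|l-m|<1/\beta$, then (3.16) bounds it below by $r\sigma_j/2$, provided $2\sigma\le\beta$.

(c) Otherwise $e_l$ belongs to the same stage, with moduli $r',t'>0$. By (3.13), $\log(t'/r')$ and $\log(t/r)$ differ by at least $\gamma_j/(2\beta)$. Comparing moduli,
$$\operatorname{dist}(e_m,\mathbb Re_l)\ge|rt'-tr'|\ge rt\big(1-\exp(-\gamma_j/(2\beta))\big).$$

Since $\gamma_j/\beta\le\sigma_j\le1$, all three bounds are at least $rt\gamma_j/(4\beta)$. Hence $|w_m|\le8\beta\delta_m$ by (3.15).

Let $f$ be given by Lemma 2.4, and put $g=g_0+f$. Then $[g]\le\eta$ and, by homogeneity, $\nabla g(y_m)=u_m$. Thus $Tx_{m+1}=x_m$. By Lemma 2.2 and (3.14),
$$\|x_m\|\le8\sqrt{1+\eta}\le10,\qquad\|x_1-x_0\|\ge(1+\eta)^{-3/2}\sigma\ge\sigma/2.$$
For $1\le n\le N$, the point $x=x_n/10$ therefore satisfies $\|x\|\le1$ and $\|T^nx-T^{n-1}x\|\ge\sigma/20=\varepsilon$. □

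The norm just constructed depends on $\varepsilon$. The next theorem gives one norm that works along a sequence of tolerances.

**Theorem 3.3.** *Let $4\le d<\infty$, $\kappa>1$ and $k=\max\{2,\lfloor(d-1)/2\rfloor\}$. There is a $\kappa$-conditioned space $E$ of dimension $d$ such that*
$$\limsup_{n\to\infty}n^\alpha\Delta_E(n)=\infty\qquad\text{for every }\alpha>\tfrac12(2/3)^{k-1}.$$
*This remains true if only resolvents of skew linear operators are allowed.*

*Proof.* We localize the preceding construction in a narrow cone. Fix a small $\rho>0$.

If $d\ge5$, write $\mathbb R^d=\mathbb C^k\oplus\mathbb R^{d-2k}$ and extend $g$ and $A$ trivially. For a unit vector $p$ in the second summand, the points $p+\rho y_m$ satisfy the recursion $y\mapsto y+A(y+\nabla g(y))$. They lie within angle $8\rho$ of the line $\mathbb Rp$.

If $d=4$, keep the sequence $(y_m)$ from the first index at which $|y_m^1|\le\rho|y_m|$. This part lies within angle $2\rho$ of the second complex axis. For small $\sigma$, (3.13) gives $|y_m^1|\ge\rho/2$ at its first index.

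In both cases, the first step has length at least $\rho\sigma/4$, and there are at least $\sigma^{-2\vartheta^{k-1}}$ steps.

By Lemmas 2.3 and 2.4 and by (3.15), $g$ and $\nabla g$ tend to zero uniformly on the unit sphere as $\sigma\to0$. Let $\zeta$ be a fixed even, $0$-homogeneous function with values in $[0,1]$ that is smooth off the origin. The product rule then gives $[\zeta g]\le2\eta$ for small $\sigma$.

Choose a sequence of such functions $\zeta_i$ whose supports meet pairwise only at $0$, each equal to $1$ on a conic neighbourhood of a line $V_i$. For $d=4$, take the $V_i$ to be complex lines in $\mathbb C^2$. Rotate the construction to $V_i$, and choose $\rho_i\le1/2$ so that the orbit lies in the interior of this neighbourhood. Let $\vartheta_i\uparrow3/2$. Take the corresponding parameter $\sigma^{(i)}\le\rho_i^{\,i}$ small enough for all the preceding estimates, and call the resulting function $g^{(i)}$.

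By (2.3), $g=\sum_i\zeta_ig^{(i)}$ has $[g]\le4\eta$. For small $\eta$, Lemma 2.2 gives a $\kappa$-conditioned space containing all these orbits. After rescaling them into the unit ball, we have
$$\Delta_E(n_i)\ge c'\,(\sigma^{(i)})^{1+1/i}\qquad\text{for some }n_i\ge(\sigma^{(i)})^{-2\vartheta_i^{k-1}},$$
with an absolute constant $c'>0$. Since $2\alpha(3/2)^{k-1}>1$, the theorem follows. □

We close with some consequences. Let $N_{d,\kappa}(\varepsilon)$ be the least $N$ such that $\Delta_{d,\kappa}(n)<\varepsilon$ for all $n\ge N$.

**Corollary 3.4.** *Let $\kappa>1$ and $2\le d<\infty$.*

(i) *The bounds (1.4) hold.*

(ii) *The estimate $\Delta_E(n)=O(n^{-1/2})$ holds for every $\kappa$-conditioned space of dimension $d$ if and only if $d\le3$.*

(iii) *For each fixed $\varepsilon>0$ that is sufficiently small in terms of $\kappa$,*
$$\log\log N_{d,\kappa}(\varepsilon)=\Theta(d)\qquad(d\to\infty).$$

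*Proof.* Put $k=\lfloor d/2\rfloor$. For $1<\vartheta<3/2$ and $\varepsilon\le\varepsilon_0(\kappa,\vartheta)$, Theorems 3.1 and 3.2 give
$$(20\varepsilon)^{-2\vartheta^{k-1}}\le N_{d,\kappa}(\varepsilon)\le1+\big(2\exp(c^d)/\varepsilon\big)^{2^k}.$$
Letting $\varepsilon\to0$ and then $\vartheta\to3/2$ proves (i). Fixing $\vartheta=5/4$ proves (iii). Part (ii) follows from Theorems 3.1 and 3.3. □

**Corollary 3.5.** *Let $E$ be $\kappa$-conditioned of finite dimension $d$, and let $C$ be bounded. Suppose that the data of (1.1) satisfy (1.2) and that $T_r$ is defined on $C$. Then $T_r$ is asymptotically regular on $C$, and*
$$\sup_{x\in C}\|T_r^nx-T_r^{n-1}x\|\le\exp\big(c(\kappa)^d\big)\operatorname{diam}(C)\,n^{-2^{-\lfloor d/2\rfloor}},$$
*independently of $Y,P,F,A,\psi$ and $r$. The lower bounds of Theorems 3.2 and 3.3 already occur in (1.1) with $Y=\mathbb R$, $F=\psi=0$, $A$ linear and $C$ the unit ball.*

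*Proof.* Adding the defining inclusions for $T_rz$ and $T_rz'$, each tested at the other point, and using (1.2) shows that $T_r$ is of firmly nonexpansive type. So Theorem 3.1 applies. For skew $A$, the mapping $(J+A)^{-1}J$ preserves the unit ball, and so coincides there with $T_1$ for $e=1$. □

**Corollary 3.6.** *For every $\kappa>1$, there are a $\kappa$-conditioned renorming of $\ell_2$ and a compact skew linear operator whose resolvent is not asymptotically regular on the unit ball, in the sense of Definition 1.1(ii).*

*Proof.* Take $d=\infty$ in Theorem 3.2. □

**Remark 3.7.** The exact value of $\alpha(d,\kappa)$ is not determined here for $d\ge4$ and $\kappa>1$. For $d=4,5$ it lies in $[1/4,1/3]$. The lower bounds control only the Lipschitz constants of $J$ and $J^{-1}$, so a uniform bound on higher derivatives might allow better exponents. The spaces $\ell_p^d$ with $p\ne2$ and $d\ge2$ do not satisfy (1.3) and are not covered.
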